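\documentclass[preprint]{elsarticle}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{corollary}{\bfseries Corollary}
\theoremstyle{definition}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\def\cV{\mathcal{V}}
\def\cU{\mathcal{U}}
\def\cK{\mathcal{K}}
\def\cF{\mathcal{F}}
\def\eps{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Singularity Degree and Sharp Error Bounds of the H-infinity Output Feedback Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the linear matrix inequality (LMI) problem of $H_\infty$ output feedback control for an arbitrary stabilizable and detectable MIMO plant. Let $m$ be the largest order of a zero of the control or measurement channel on the imaginary axis or at infinity. We prove that facial reduction for the dual problem needs exactly $m+1$ iterations when $m\ge2$. The general theory then gives an error bound with exponent $2^{-(m+1)}$. We determine the best exponent for every plant. For $m\ge 2$ it is $1/(4m-2)$, or $1/(2m-1)$ in an explicit exceptional case. We also obtain sharp bounds on the size of nearly optimal solutions, and on the increase of the optimal value under perturbations of the plant. The proofs use the Kronecker canonical form, and replace a sequence of exact reducing certificates by one scaled approximate certificate.
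\end{abstract}
\end{frontmatter}

\section{Introduction}
The LMI approach to $H_\infty$ control \cite{GA94, IS94} needs no assumption on the zeros of the plant. The zeros nevertheless decide how well the resulting semidefinite program (SDP) behaves. Waki, Ebihara and Sebe \cite{WES19} made this precise for scalar signals. They showed that stable zeros, imaginary zeros and zeros at infinity destroy the strict feasibility of the dual, and they derived the optimal value by removing these defects through facial reduction \cite{BW81}. They also observed that one iteration suffices for stable zeros.

We ask how singular the other zeros make the problem, and what it costs to solve the problem without reducing it. The usual measure is the {\itshape singularity degree} $d$, the least number of iterations of facial reduction. By Sturm's theorem \cite{Sturm00}, a bounded point with residual $\delta$ lies within $O(\delta^{2^{-d}})$ of the feasible set, and this cannot be improved for general SDPs. We will see that $d$ is unbounded in $H_\infty$ control, but that the exponential loss never occurs.

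\subsection*{Contribution}
Consider the generalized plant
\begin{align}\label{plant}
\left\{\begin{array}{lll}
\dot x&=&Ax+B_1w+B_2u\\
z&=&C_1x+D_{11}w+D_{12}u\\
y&=&C_2x+D_{21}w,
\end{array}\right.
\end{align}
where $x\in\mathbb{R}^n$, $w\in\mathbb{R}^{n_w}$, $z\in\mathbb{R}^{n_z}$ and $n,n_w,n_z\ge1$. Our only standing assumption is that $(A,B_2)$ is stabilizable and $(A,C_2)$ is detectable.

A {\itshape boundary zero} is a zero of the realization $(A,B_2,C_1,D_{12})$ of $G_{zu}$, or of the realization $(A,B_1,C_2,D_{21})$ of $G_{yw}$, on the imaginary axis or at infinity. The zeros of the two systems are listed separately. The {\itshape order} $m_\lambda$ of a boundary zero $\lambda$ is its largest partial multiplicity. For scalar signals, this is the multiplicity if $\lambda$ is finite and the relative degree if $\lambda=\infty$. We put $m=\max_\lambda m_\lambda$, and $m=0$ if there is no boundary zero.

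The LMI problem \eqref{LMI} and its dual \eqref{dual} are stated in Section \ref{sec:Hinf}. Let $\gamma^*$ be the optimal value, and let $R(\gamma)$ be the least total trace of the matrix variables in a feasible solution with objective value $\gamma$. Section \ref{sec:Hinf} also defines a lower bound $\hat\gamma$ which ignores the boundary zeros, and a lower bound $\gamma_\lambda$ for each boundary zero. For scalar signals, these are the terms $\hat\gamma$ and $|G_{zw}(\lambda)|$ of \cite[Theorem 1]{WES19}. The following theorem collects Theorems \ref{thm:sd} to \ref{thm:pert}.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item\label{m1} The singularity degree of the dual is $m+1$ if $m\ge2$, and at most $1$ if $m\le1$.
\item\label{m2} Let $m\ge2$. The best exponent in the H\"older error bound for the dual feasible set is $1/(4m-2)$. The only exception occurs when the multiplier of the coupling constraint vanishes on this whole set, and then the exponent is $1/(2m-1)$.
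\item\label{m3} Let $m\ge1$. We have $\gamma^*=\max\{\hat\gamma,\max_\lambda\gamma_\lambda\}$ and
\begin{align}\label{size}
R(\gamma)\le C\max_\lambda\frac{1}{(\gamma-\hat\gamma)^{2m_\lambda-1}(\gamma-\gamma_\lambda)^{2m_\lambda-2}}\qquad(\gamma^*<\gamma\le\gamma^*+1).
\end{align}
The reverse inequality, with another constant, holds for some plant in each of the cases $\hat\gamma>\max\gamma_\lambda$, $\hat\gamma<\max\gamma_\lambda$ and $\hat\gamma=\max\gamma_\lambda$, for every $m$. In the first case, it holds near $\gamma^*$ for every plant with scalar signals and $G_{zu},G_{yw}\not\equiv0$.
\item\label{m4} A change of size $\delta$ in the matrices of \eqref{plant} increases $\gamma^*$ by at most $O(\delta^{1/(2m)})$ if $m\ge1$, and by at most $O(\delta)$ if $m=0$. The exponent $1/(2m)$ is attained for every $m\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The singularity degree is never $2$, and it can be as large as $n+1$. Theorems \ref{thm:sd} and \ref{thm:eb} also give the exact degree and exponent for $m\le1$.
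\item One zero in the open right half plane rules out the exception in assertion \ref{m2}.
\item In the three cases of assertion \ref{m3}, the bound on $R(\gamma^*+\eps)$ is at most of order $\eps^{-(2m-1)}$, $\eps^{-(2m-2)}$ and $\eps^{-(4m-3)}$, respectively. Hence the growth depends on which terms attain the maximum in the formula for $\gamma^*$, and a tie is the worst case.
\item Assertion \ref{m4} has to be one-sided, because $\gamma^*$ can jump downwards. See Remark \ref{rem:pert}.
\end{enumerate}
\end{remark}

\subsection*{Why is the exponent not exponentially small?}
A boundary zero of order $m$ contributes the constraints $Z\succeq O$ and $NZ+ZN^T\succeq O$ to the dual, where $N$ is the $m\times m$ shift matrix. An exact reducing certificate can remove only one index from each of these matrices, and Sturm's argument loses a square root at every iteration. However, a diagonal scaling transforms $N$ into $N/s$. This gives a certificate of size $s^{2m-2}$ which is valid up to an error $1/s$ and treats all indices at once. Balancing $1/s$ against $\delta s^{2m-2}$ leads to the power $\delta^{1/(2m-1)}$. After that, only one square root is lost.

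\subsection*{Related work}
Waki and Sebe \cite{WS16} characterized the strict feasibility of the dual for state feedback and reduced it by means of stable zeros. They left zeros on the imaginary axis for future work. In \cite{WS20} they proved that one iteration suffices for regular output feedback problems. The work \cite{WES19}, from which our question comes, carries out the reduction for scalar signals with simple imaginary zeros or zeros at infinity. It names the Kronecker form as the tool for the MIMO case. Sekiguchi and Waki \cite{SW16} showed that the optimal value of such SDPs can jump under perturbations, and gave conditions for continuity.

The formula for $\gamma^*$ in assertion \ref{m3} is not new in substance. It is an LMI form of the solvability conditions of Scherer \cite{Sch92a, Sch92b}. His proof uses the fact that a strictly solvable Lyapunov inequality with imaginary spectrum has arbitrarily large solutions. Proposition \ref{prop:construct} is a quantitative version of this idea, and the rates are our contribution. The diagonal scaling is the one familiar from low-gain and high-gain design \cite{Lin99}.

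The relation between singularity degree and error is studied for general SDPs in \cite{Sturm00, SWW19, Pataki26}. Pataki and Touzov \cite{PT21} related the singularity degree to large solutions. Their ``mild'' example already shows that a long facial reduction sequence is compatible with linearly growing exponents, and our certificates in Section \ref{sec:sd} have a similar band structure. We know of no earlier determination of the singularity degree, the exponent or the rates for $H_\infty$ problems with boundary zeros of higher order.

\subsection*{Organization of this paper}
Section \ref{sec:pre} collects facts on matrix pencils, and Section \ref{sec:Hinf} writes the LMI problem in terms of two pencils. The four assertions of Theorem \ref{thm:main} are proved in Sections \ref{sec:sd} to \ref{sec:pert}. Section \ref{sec:app} applies them to the sensitivity function, and Section \ref{sec:con} concludes. Three technical lemmas are proved in \ref{app:lem}.

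\subsection*{Notation and symbols}
We write $\He(M)=M+M^*$ and $M\bullet M'=\trace(MM')$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|$, and $e_k$ is a unit vector. A Hermitian matrix is positive (semi)definite {\itshape on a subspace} if its quadratic form is so there. Real subspaces are complexified without change of notation. The letters $c$ and $C$ denote positive constants which do not depend on $\gamma$, $\eps$, $\eps_\lambda$, $\delta$ or $s$, and $a\asymp b$ means $ca\le b\le Ca$.

\section{Preliminaries}\label{sec:pre}
Let $E,F:\cV\to\mathbb{R}^n$ be linear maps on a Euclidean space $\cV$. By Kronecker's theorem \cite[Chapter XII]{Gantmacher}, in suitable bases the pencil $F-\lambda E$ is a direct sum of blocks of three kinds:
\begin{itemize}
\item Jordan blocks at finite or infinite eigenvalues;
\item {\itshape wide blocks} $E=(I_k\ \ 0)$, $F=(0\ \ I_k)$ of size $k\times(k+1)$, where $k\ge0$;
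\item {\itshape tall blocks}, which are the transposes of wide blocks.
\end{itemize}
We give the type $+$ to wide blocks and to eigenvalues in the open right half plane. We give the type $-$ to tall blocks and to eigenvalues in the open left half plane. The remaining Jordan blocks have the type $0$. This yields real decompositions
\[
\cV=\cV^+\oplus\cV^0\oplus\cV^-,\qquad \mathbb{R}^n=\cU^+\oplus\cU^0\oplus\cU^-,
\]
where $E$ and $F$ map each $\cV^\circ$ into $\cU^\circ$.

The spaces $\cV^0$ and $\cU^0$ have bases made of {\itshape chains} $v_1,\ldots,v_\ell$ and $q_1,\ldots,q_\ell$ with
\begin{align}\label{chain}
Ev_k=q_k,\qquad Fv_k=\lambda q_k+q_{k-1},\qquad q_0=0.
\end{align}
We call $v_1$ the {\itshape head} of the chain. We choose conjugate chains at conjugate points, and real chains at $0$ and $\infty$. A formula written for a finite $\lambda$ is to be read for $\lambda=\infty$ by exchanging $E$ and $F$ and putting $\lambda=0$. This exchange does not alter the two mutually adjoint maps
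\begin{align}\label{maps}
X\mapsto\He(E^TXF),\qquad Z\mapsto\He(EZF^T).
\end{align}

We use coordinates $X_{jk}=q_j^*Xq_k$ for primal matrices and $Z=\sum Z_{jk}v_jv_k^*$ for dual matrices, and likewise for their images. Since $\lambda+\bar\lambda=0$, the maps \eqref{maps} act on the diagonal block of a chain as $X\mapsto\He(XN)$ and $Z\mapsto\He(NZ)$. Here $Ne_1=0$ and $Ne_k=e_{k-1}$ for $k\ge2$.

The next two lemmas are proved in \ref{app:lem}.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item\label{b1} There is a real $Z^+\succeq O$ with range $\cV^+$ such that $\He(EZ^+F^T)$ is positive semidefinite with range $\cU^+$.
\item\label{b2} There is a real positive definite form $X^-$ on $\cU^-$ such that $-\He(E^TX^-F)$ is positive definite on $\cV^-$.
\item\label{b3} If $\lambda$ is imaginary or infinite, then $F-\lambda E$ maps $\cV^+$ onto $\cU^+$ and is injective on $\cV^-$. Its kernel is the direct sum of its kernel in $\cV^+$ and the span of the heads at $\lambda$.
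\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:scale}
Let $N$ have size $\ell$, and put $T_s=\diag(1,s,\ldots,s^{\ell-1})$ for $s>0$. There are real $\bar X,\bar Z,\bar W\succ O$ such that
\[
X_s=T_s\bar XT_s,\qquad Z_s=T_s^{-1}\bar ZT_s^{-1},\qquad W_s=s^{-1}T_s^{-1}\bar WT_s^{-1}
\]
satisfy
\begin{align}
s^{-1}e_1e_1^T-\He(X_sN)&\succeq cs^{-1}T_s^2,\label{Xs}\\
W_s-\He(NZ_s)&=s^{-(2\ell-1)}e_\ell e_\ell^T.\label{Zs}
\end{align}
\end{lemma}

\section{$H_\infty$ output feedback control problem and its reformulation}\label{sec:Hinf}

\subsection{The pencils of $G_{zu}$ and $G_{yw}$}
Let $\cV_1$ be the space of all $v=(p,\zeta,\omega)\in\mathbb{R}^n\times\mathbb{R}^{n_z}\times\mathbb{R}^{n_w}$ with $B_2^Tp+D_{12}^T\zeta=0$. On this space we define
\begin{gather*}
E_1v=p,\quad F_1v=A^Tp+C_1^T\zeta,\quad f_1v=\zeta,\quad h_1v=B_1^Tp+D_{11}^T\zeta,\\
v^TM_1v=|\zeta|^2+|\omega|^2,\qquad v^TH_1v=2\omega^Th_1v,
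\end{gather*}
where $M_1$ and $H_1$ are symmetric. The objects with index $2$ are defined in the same way from the transposed plant. That is, $(A,B_1,B_2,C_1,D_{11},D_{12})$ is replaced by $(A^T,C_1^T,C_2^T,B_1^T,D_{11}^T,D_{21}^T)$.

Put $Q_i=\gamma M_i-H_i$. The LMI problem of the elimination-of-variables method \cite{GA94, IS94} is
\begin{align}\label{LMI}
\left\{\begin{array}{cl}
\displaystyle\inf_{\gamma,X_1,X_2}&\gamma\\
\mbox{subject to}&P_i:=Q_i-\He(E_i^TX_iF_i)\succeq O\quad(i=1,2),\\
&\begin{pmatrix}X_1&-I_n\\-I_n&X_2\end{pmatrix}\succeq O.
\end{array}\right.
\end{align}
We call the last matrix the {\itshape coupling matrix}. By \cite{GA94, IS94}, the three inequalities can be satisfied strictly whenever $\gamma$ exceeds the closed-loop norm of some stabilizing controller. Thus \eqref{LMI} is strictly feasible. We put
\[
R(\gamma)=\inf\{\trace X_1+\trace X_2:(\gamma,X_1,X_2)\mbox{ is feasible}\}.
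\]
The real part of a Hermitian solution is a solution with the same trace, so we may work with Hermitian $X_i$.

The dual of \eqref{LMI} is
\begin{align}\label{dual}
\left\{\begin{array}{cl}
\displaystyle\sup_{Z_1,Z_2,W}&H_1\bullet Z_1+H_2\bullet Z_2+2\trace W_{21}\\
\mbox{subject to}&M_1\bullet Z_1+M_2\bullet Z_2=1,\\
&W_{ii}=\He(E_iZ_iF_i^T)\quad(i=1,2),\\
&Z_1,Z_2\succeq O,\quad W=\begin{pmatrix}W_{11}&W_{21}^T\\W_{21}&W_{22}\end{pmatrix}\succeq O.
\end{array}\right.
\end{align}
We regard $\cU_i^\circ$ as a subspace of the $i$th factor of $\mathbb{R}^n\times\mathbb{R}^n$. We drop the index $i$ when only one pencil is discussed. The following lemma, proved in \ref{app:lem}, connects the pencils with the plant.

\begin{lemma}\label{lem:zero}
\begin{enumerate}
\item\label{z1} At every $\lambda\in\mathbb{C}\cup\{\infty\}$, the sizes of the Jordan blocks of $F_1-\lambda E_1$ are the partial multiplicities of $\lambda$ as a zero of $(A,B_2,C_1,D_{12})$. The number of wide blocks is $n_w+n_z-\rank G_{zu}$. The corresponding statements hold for the second pencil and $G_{yw}$.
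\item\label{z2} If $\Re(\lambda)\ge0$ or $\lambda=\infty$, then $M$ is positive definite on $\ker(F-\lambda E)$.
\end{enumerate}
\end{lemma}

For a boundary zero $\lambda$, let $\gamma_\lambda$ be the least $\gamma$ for which $Q\succeq O$ on $\ker(F-\lambda E)$. Equivalently, $\gamma_\lambda$ is the least constant with $|hv|\le\gamma_\lambda|fv|$ on this kernel. The form $\He(E^TXF)$ vanishes there, and so $\gamma^*\ge\gamma_\lambda$.

Let $\hat\gamma$ be the infimum of $\gamma$ when $P_i\succeq O$ is required only on $\cV_i^+$, and the coupling matrix is required to be positive semidefinite only on $\cU_1^+\oplus\cU_2^+$. Clearly $\gamma^*\ge\hat\gamma\ge0$. This infimum is attained. Indeed, pair the three constraints with the matrices in assertion \ref{b1} of Lemma \ref{lem:blocks} and add the results. The variables $X_i$ cancel in the sum. Hence their restrictions to $\cU_i^+$ are bounded when $\gamma$ is bounded.

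\subsection{Singularity degree and H\"older exponent}
Let $\cK$ be the cone of real positive semidefinite triples $\Xi=(Z_1,Z_2,W)$, and let $\cF$ be the feasible set of \eqref{dual}. A face of $\cK$ is given by three subspaces, which are required to contain the ranges of $Z_1$, $Z_2$ and $W$.

An iteration of facial reduction chooses a {\itshape certificate} $(X_1,X_2)$ for which
\begin{align}\label{cert}
-\He(E_1^TX_1F_1),\qquad-\He(E_2^TX_2F_2),\qquad\diag(X_1,X_2)
\end{align}
are positive semidefinite on the three current subspaces. It replaces each subspace by the set of its vectors at which the form vanishes. The {\itshape singularity degree} $d$ is the least number of iterations which lead from $\cK$ to the smallest face containing $\cF$.

The {\itshape residual} $r(\Xi)$ is the Euclidean norm of the violation of the equations in \eqref{dual}. The {\itshape H\"older exponent} $\alpha$ is the largest number such that, on each bounded subset of $\cK$,
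\begin{align}\label{eb}
\dist(\Xi,\cF)\le C\,r(\Xi)^\alpha.
\end{align}
Since $r$ is Lipschitz and vanishes on $\cF$, no exponent larger than $1$ is possible.

\section{Analysis of the singularity degree}\label{sec:sd}
We first show that an iteration can make only limited progress along a chain.

\begin{lemma}\label{lem:slow}
Let $X$ be Hermitian and $P=-\He(XN)$. If the leading $j\times j$ submatrices of $X$ and $P$ are positive semidefinite, then $X_{kk}=0$ for $k<j$ and $P_{kk}=0$ for $k\le j$.
\end{lemma}
\begin{proof}
We have $P_{kl}=-X_{k-1,l}-X_{k,l-1}$, where entries with an index $0$ are zero. In particular $P_{11}=0$. Let $k<j$, and suppose that $P_{kk}=0$ and $X_{k-1,k-1}=0$. Semidefiniteness gives $P_{k,k+1}=0$ and $X_{k-1,k+1}=0$. Thus $X_{kk}=0$. It follows that $X_{k,k+1}=0$, and so $P_{k+1,k+1}=0$. The lemma follows by induction.
\end{proof}

\begin{theorem}\label{thm:sd}
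The smallest face of $\cK$ containing $\cF$ is given by the subspaces
\begin{align}\label{face}
\cV_i^+\oplus\operatorname{span}\{\mbox{heads of the $i$th pencil}\}\quad(i=1,2),\qquad\cU_1^+\oplus\cU_2^+.
\end{align}
The singularity degree of \eqref{dual} is
\[
d=\begin{cases}
0&\mbox{if all blocks of both pencils have type $+$},\\
m+1&\mbox{if }m\ge2,\\
1&\mbox{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{proof}
Let $Z_i$ be the sum of $Z_i^+$ and of $v_1v_1^*$ over all heads. The heads contribute nothing to $W_{ii}=\He(E_iZ_iF_i^T)$. Put $W_{21}=O$. The vectors $(0,0,\omega)$ lie in $\ker E_i\cap\ker F_i\subset\cV_i^+$, and so $M_i\bullet Z_i>0$. After scaling, we obtain a point $\Xi^\circ\in\cF$ whose ranges are exactly \eqref{face}.

We next reach \eqref{face} by block diagonal certificates. In the first iteration we use $X^-$ on the part of type $-$, which removes $\cV^-$ and $\cU^-$. On each chain of length $\ell$ we use $e_\ell e_\ell^T$. It satisfies $\He(XN)=O$ and removes $q_\ell$. This finishes the chain if $\ell=1$.

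If $\ell\ge2$, then for $k=\ell-1,\ldots,2$ in turn we use
\[
X=e_ke_k^T-\He\bigl((e_{k-1}+e_k)e_{k+1}^T\bigr).
\]
At this stage the remaining vectors are $q_1,\ldots,q_k$ and $v_1,\ldots,v_{k+1}$. On them, $X$ equals $e_ke_k^T$ and $-\He(XN)$ equals $2e_{k+1}e_{k+1}^T$. Hence $q_k$ and $v_{k+1}$ are removed. After $\ell-1$ iterations in total, only $q_1,v_1,v_2$ remain. Now $-\He(e_1e_2^T)$ removes $v_2$, and then $e_1e_1^T$ removes $q_1$. The chain therefore takes $\ell+1$ iterations.

We treat all chains simultaneously. The certificates are real because conjugate chains receive the same real blocks. This proves \eqref{face} and the upper bounds on $d$.

Every block of type $0$ or $-$ has at least one row. If such a block exists, then \eqref{face} is a proper face and $d\ge1$.

Finally, let $m\ge2$. Take any sequence of certificates, and restrict the forms \eqref{cert} to a chain of length $m$. By Lemma \ref{lem:slow}, if the current subspaces contain $q_1,\ldots,q_j$ and $v_1,\ldots,v_j$, then the next ones contain $q_1,\ldots,q_{j-1}$ and $v_1,\ldots,v_j$. Thus $q_1,v_1,v_2$ survive $m-1$ iterations. In iteration $m$, the leading $2\times2$ submatrix of $P=-\He(XN)$ is positive semidefinite and $P_{11}=0$. Therefore $X_{11}=-P_{12}=0$, and $q_1$ survives again. Since $q_1\notin\cU^+$, we have $d\ge m+1$.
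\end{proof}

\section{Analysis of the error bound}\label{sec:eb}
We put $n_+=\dim\cU_1^++\dim\cU_2^+$ and $k_-=\dim\cV_1^-+\dim\cV_2^-$. By Theorem \ref{thm:sd}, $n_+=0$ if and only if $W=O$ throughout $\cF$.

\begin{theorem}\label{thm:eb}
If $m\ge2$, then
\[
\alpha=\begin{cases}1/(4m-2)&\mbox{if }n_+>0,\\ 1/(2m-1)&\mbox{if }n_+=0.\end{cases}
\]
If $m\le1$, then $\alpha=1$ when $d=0$ or $n_+=k_-=0$, and $\alpha=1/2$ otherwise.
\end{theorem}
\begin{proof}
We first prove \eqref{eb} with these exponents. Let $\Xi$ range over a bounded subset of $\cK$. We may assume $0<\delta:=r(\Xi)\le1$.

On the part of type $-$, pairing the equation for $W$ with $X^-$ shows that the diagonal blocks of $Z$ and $W$ are $O(\delta)$. On a chain of length $\ell\le m$, the diagonal blocks satisfy $W=\He(NZ)+O(\delta)$. We pair this with $X_s$ for $s=\delta^{-1/(2m-1)}$ and obtain
\[
X_s\bullet W+\bigl(s^{-1}e_1e_1^T-\He(X_sN)\bigr)\bullet Z\le s^{-1}Z_{11}+C\delta s^{2\ell-2}\le C/s.
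\]
By $X_s\succeq cI$ and \eqref{Xs}, these blocks satisfy $\trace W\le C/s$ and $\sum_{k\ge2}Z_{kk}\le C/s^2$.

Let $\sigma_Z$ and $\sigma_W$ be the sums of the diagonal entries of $(Z_1,Z_2)$ and of $W$ at the basis vectors outside \eqref{face}. We have shown that
\begin{align*}
\sigma_W&\le C\delta^{1/(2m-1)},&\sigma_Z&\le C\delta^{2/(2m-1)}&&\mbox{if }m\ge2,\\
\sigma_W&\le C\delta,&\sigma_Z&\le C\delta&&\mbox{if }m\le1.
\end{align*}
Moreover $\sigma_Z=0$ if $m\le1$ and $k_-=0$, and both sums vanish if $d=0$.

Let $\Xi'$ be obtained by setting the corresponding rows and columns to zero. It lies in the face \eqref{face}. Semidefiniteness gives
\[
\|\Xi-\Xi'\|\le\begin{cases}C(\sqrt{\sigma_Z}+\sqrt{\sigma_W})&\mbox{if }n_+>0,\\ C(\sqrt{\sigma_Z}+\sigma_W)&\mbox{if }n_+=0.\end{cases}
\]
A correction of size $O(r(\Xi'))$ in the linear span of the face makes $\Xi'$ satisfy the equations. A convex combination with the relative interior point $\Xi^\circ$, with weight $O(r(\Xi'))$, then restores semidefiniteness. As $r(\Xi')\le\delta+C\|\Xi-\Xi'\|$, we obtain $\dist(\Xi,\cF)\le C(\delta+\|\Xi-\Xi'\|)$. This proves \eqref{eb} in all cases.

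To show that the exponents are best possible, we modify $\Xi^\circ$. In each construction below, $M_1\bullet Z_1+M_2\bullet Z_2$ stays between positive constants. We restore the first equation of \eqref{dual} by scaling, so only the other equations need to be checked. The distance to $\cF$ is estimated from below by the distance to the linear span of the face.

Suppose $m\ge1$. Add $Z_s$ and $W_s$ to $\Xi^\circ$ on a chain of length $m$, where $s$ is large, and take the real part. By \eqref{Zs}, the residual is $O(s^{-(2m-1)})$. The distance is at least $c/s$. Hence $\alpha\le1/(2m-1)$.

If also $n_+>0$, choose a real $q\ne0$ in $\cU_1^+$ or $\cU_2^+$. Before taking the real part, add $s^{-1/2}\He(\theta qq_1^*)$ to $W$, where $\theta\ne0$ is a small complex constant. The matrix $W$ stays positive semidefinite, because it was at least $c(qq^T+s^{-1}q_1q_1^*)$.

If $q$ and $q_1$ belong to different pencils, only $W_{21}$ changes, and it appears in no equation. If they belong to the same pencil, choose $a\in\cV^+$ with $(F-\lambda E)a=q$ by Lemma \ref{lem:blocks}, and add $s^{-1/2}\He(\theta av_1^*)$ to $Z$. Then $Z\succeq O$ for large $s$, since $a$ and $v_1$ lie in \eqref{face}. The residual is unchanged, because
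\[
\He\bigl(E\He(\theta av_1^*)F^T\bigr)=\He\bigl(\theta(F-\lambda E)aq_1^*\bigr).
\]
Let $\Gamma$ be the orthogonal projector onto $(\cU_1^+\oplus\cU_2^+)^\perp$. We have $W\Gamma=O$ on the face. For our point, $W\Gamma=s^{-1/2}\theta q(\Gamma q_1)^*+O(1/s)$. For either a real or an imaginary $\theta$, the real part of this matrix has norm at least $cs^{-1/2}$. Hence $\alpha\le1/(4m-2)$.

Two cases with $m\le1$ remain. If $k_->0$, take $0\ne v\in\cV^-$ and $a=(0,0,\omega)\ne0$ for the same pencil, and add $(a+\sqrt\delta v)(a+\sqrt\delta v)^T$ to $Z$. Since $Ea=Fa=0$, the residual is $O(\delta)$, while the distance is at least $c\sqrt\delta$.

If $m=0$, $d=1$ and $n_+>0$, then rows of both types $+$ and $-$ occur. Each pencil has at least one row, so there are nonzero $q\in\cU_i^+$ and $q'\in\cU_j^-$ with $i\ne j$. Adding $\delta q'q'^T+\theta\sqrt\delta\He(qq'^T)$ to $W$, with a small $\theta>0$, gives the same estimates. In both cases $\alpha\le1/2$.
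\end{proof}

\section{Analysis of nearly optimal solutions}\label{sec:size}

\subsection{Upper bound}
Let $\bar\gamma$ be the maximum of $\hat\gamma$ and all $\gamma_\lambda$. For $v\in\cV$, we denote by $v^-$ its component in $\cV^-$, and by $v^\lambda$ its coordinates on all chains at $\lambda$. The matrix $T_s$ acts on $v^\lambda$ chain by chain.

\begin{proposition}\label{prop:construct}
Let $\bar\gamma<\gamma\le\bar\gamma+1$, $0<\eps\le\min\{1,\gamma-\hat\gamma\}$ and $0<\eps_\lambda\le\min\{1,\gamma-\gamma_\lambda\}$. Then \eqref{LMI} has a Hermitian feasible solution with objective value $\gamma$ and $X_i=X_i^0+X_i^1$, where:
\begin{enumerate}
\item $\|X_i^0\|\le C$;
\item $X_i^1$ is block diagonal, with blocks $O$ on $\cU^+$, $tX^-$ on $\cU^-$ and $tX_{s_\lambda}$ on each chain at $\lambda$, for some $t\asymp1/\eps$ and $1\le s_\lambda\asymp1/(\eps\eps_\lambda)$;
\item for every $v\in\cV_i$,
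\begin{align}\label{slack}
v^*P_iv\ge c\Bigl(\eps_{\min}|v|^2+\sum_\lambda\eps_\lambda|T_{s_\lambda}v^\lambda|^2+t|v^-|^2\Bigr),
\end{align}
where $\eps_{\min}$ is the least of $\eps$ and the $\eps_\lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
{\itshape Step 1: the part of type $+$.} Take an optimal solution of the problem defining $\hat\gamma$, and a strictly feasible solution of \eqref{LMI} with objective value larger than $\bar\gamma+1$. Form their convex combination with objective value $\gamma$. This defines bounded forms $X_i^0$ on $\cU_i^+$. With them, $P_i\succeq c\eps I$ on $\cV_i^+$, and the coupling matrix is at least $c\eps I$ on $\cU_1^+\oplus\cU_2^+$. Steps 2 and 3 treat each pencil separately.

{\itshape Step 2: modification of the heads.} Fix a boundary zero $\lambda$, and let $K=\cV^+\cap\ker(F-\lambda E)$. On $\ker(F-\lambda E)$ we have $Q=Q^0+(\gamma-\gamma_\lambda)M$, where $Q^0\succeq O$ is fixed and $M\succ O$. Partition these forms according to $K$ (index $0$) and the heads at $\lambda$ (index $1$). As $Q^0\succeq O$, we can write $Q^0_{01}=Q^0_{00}Y^0$. Then
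\[
Y:=Q_{00}^{-1}Q_{01}=Y^0+(\gamma-\gamma_\lambda)Q_{00}^{-1}(M_{01}-M_{00}Y^0)
\]
is bounded, because $Q_{00}\succeq c(\gamma-\gamma_\lambda)I$.

From each head $v_1$, subtract the element of $K$ given by the corresponding column of $Y$. The resulting {\itshape modified head} $\tilde v_1$ lies in $\ker(F-\lambda E)$ and is $Q$-orthogonal to $K$. From now on we use the basis with modified heads. The change of basis and its inverse are bounded. For every $X$, the block of $P$ on the modified heads at $\lambda$ equals that of $Q$. It is therefore at least $2\eta\eps_\lambda I$ for a constant $0<\eta\le1$.

{\itshape Step 3: decoupling of the heads.} For a modified head at $\lambda$ and any $a\in\cV$,
\begin{align}\label{cross}
a^*P\tilde v_1=a^*Q\tilde v_1-\bigl((F-\lambda E)a\bigr)^*XE\tilde v_1,\qquad E\tilde v_1\in q_1+\cU^+.
\end{align}
We extend $X^0$ so that \eqref{cross} vanishes for every basis vector $a$ outside the chains at $\lambda$. All entries which are not specified below, or by Hermitian symmetry, are zero.

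First let $a\in\cV^+$. The term $a^*Q\tilde v_1$ vanishes on $K$, and so it depends only on $(F-\lambda E)a\in\cU^+$. We can therefore cancel \eqref{cross} by choosing the entries of $X^0$ between $\cU^+$ and $q_1$. We do this for all heads.

Next let $a\in\cV^-$. Since $F-\lambda E$ is injective there, we can cancel \eqref{cross} by the entries between $\cU^-$ and $q_1$.

Finally, let $v'_k,q'_k$ be a chain at $\lambda'\ne\lambda$, with its head modified. The vector $(F-\lambda E)v'_k$ is a fixed nonzero multiple of $q'_k$, modulo $q'_{k-1}$ and $\cU^+$. Hence we can cancel \eqref{cross} by choosing $(q'_k)^*X^0q_1$ for $k=1,2,\ldots$ in turn. For $k=1$ this is done once for each unordered pair of heads, which suffices because $P$ is Hermitian. No choice affects an earlier equation, and all entries are bounded.

{\itshape Step 4: the large part.} Put $t=C_0/\eps$ and $s_\lambda=t/(\eta\eps_\lambda)$, where $C_0\ge1$, and define $X^1$ as in the statement. Since $X^1$ annihilates $\cU^+$, the form $\He(E^TX^1F)$ has the same matrix in the old and the new basis. By \eqref{Xs}, on a chain at $\lambda$,
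\[
-\He(tX_{s_\lambda}N)\succeq\eta\eps_\lambda(cT_{s_\lambda}^2-e_1e_1^T).
\]
Let $a_+$ be the coordinates of $v$ on $\cV^+$ in the new basis. Split $v^\lambda$ into the head coordinates $a_\lambda$ and the other coordinates $b_\lambda$, and put $\beta^2=|v^-|^2+\sum|b_\lambda|^2$. Steps 1 to 3 give
\begin{align*}
v^*Pv\ge{}&c\eps|a_+|^2+\sum_\lambda\eta\eps_\lambda\bigl(|a_\lambda|^2+c|T_{s_\lambda}v^\lambda|^2\bigr)+ct|v^-|^2\\
&-C\Bigl(|a_+|\beta+\sum_\lambda|a_\lambda||b_\lambda|+\beta^2\Bigr),
\end{align*}
with constants independent of $C_0$.

We spend half of the terms $c\eps|a_+|^2$ and $\eta\eps_\lambda|a_\lambda|^2$ on the products in the second line. The loss which remains is at most $C\beta^2/\eps+C\sum|b_\lambda|^2/\eps_\lambda$. On the other hand, $t=C_0/\eps$ and
\[
\eta\eps_\lambda|T_{s_\lambda}v^\lambda|^2\ge\eta\eps_\lambda s_\lambda^2|b_\lambda|^2\ge\frac{C_0^2}{\eps^2\eps_\lambda}|b_\lambda|^2.
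\]
For a large constant $C_0$ the loss is absorbed, and \eqref{slack} follows.

The coupling matrix formed with $X_1^0,X_2^0$ is bounded, and it is at least $c\eps I$ on $\cU_1^+\oplus\cU_2^+$. The matrix $\diag(X_1^1,X_2^1)$ adds at least $ctI$ on the other coordinates. By the Schur complement, the sum is positive definite for a large $C_0$.
\end{proof}

\begin{theorem}\label{thm:size}
We have $\gamma^*=\bar\gamma$. If $m\ge1$, then \eqref{size} holds. If $m=0$, then $R(\gamma)\le C/(\gamma-\gamma^*)$ on the same interval.
\end{theorem}
\begin{proof}
We saw in Section \ref{sec:Hinf} that $\gamma^*\ge\bar\gamma$. Proposition \ref{prop:construct} gives the reverse inequality. Choose $\eps$ and $\eps_\lambda$ as large as allowed, so that $\eps\asymp\gamma-\hat\gamma$ and $\eps_\lambda\asymp\gamma-\gamma_\lambda$. The bounds follow from $\|tX_{s_\lambda}\|\le Cts_\lambda^{2m_\lambda-2}$.
\end{proof}

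\subsection{Lower bounds}
For $\gamma>0$, eliminating $\omega$ by the Schur complement turns $P_i\succeq O$ into
\begin{align}\label{schur}
\tilde P_i:=\gamma f_i^Tf_i-\gamma^{-1}h_i^Th_i-\He(E_i^TX_iF_i)\succeq O.
\end{align}
The next lemma shows how a large entry at the start of a chain forces a much larger entry at its end.

\begin{lemma}\label{lem:grow}
Let $X\succeq O$ and $Q-\He(XN)\succeq O$ be Hermitian matrices of size $m$. Then, for every $s>0$,
\[
X_{mm}\ge s^{2m-2}\bigl(cX_{11}-s\,Q\bullet Z_s\bigr).
\]
\end{lemma}
\begin{proof}
By \eqref{Zs}, we have
\[
0\le(Q-\He(XN))\bullet Z_s=Q\bullet Z_s-X\bullet W_s+s^{-(2m-1)}X_{mm}.
\]
It remains to use $W_s\succeq cs^{-1}e_1e_1^T$.
\end{proof}

\begin{example}\label{ex:sharp}
Let $m\ge1$, and let $a\ne b$ be nonzero real numbers. Consider
\begin{gather*}
\dot x_0=x_0+aw+u,\qquad\dot x_1=bw+u,\qquad\dot x_k=x_{k-1}\quad(k=2,\ldots,m),\\
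z=u,\qquad y=C_2x+w.
\end{gather*}
Both $(A,B_1)$ and $(A,B_2)$ are controllable. We choose $C_2$ so that $A-B_1C_2$ is Hurwitz stable. Then all zeros of $G_{yw}$ are stable. The first pencil has $A^T=\diag(1,N)$ as its regular part, with $f_1v=-(p_0+p_1)$ and $h_1v=ap_0+bp_1$. Thus the only boundary zero is $0$, its order is $m$, and $\hat\gamma=|a|$, $\gamma_0=|b|$.

Let $\gamma^*<\gamma\le\gamma^*+1$, and let $X=X_1$ be part of a feasible solution. Put
\[
g_{00}=\gamma-a^2/\gamma,\qquad g_{01}=\gamma-ab/\gamma,\qquad g_{11}=\gamma-b^2/\gamma.
\]
Then $g_{01}>0$ and $g_{01}^2-g_{00}g_{11}=(a-b)^2$. The rows and columns $0,1$ of \eqref{schur} give
\[
\begin{pmatrix}g_{00}-2X_{00}&g_{01}-X_{01}\\g_{01}-X_{01}&g_{11}\end{pmatrix}\succeq O.
\]
Hence $0\le X_{00}\le g_{00}/2$ and
\[
X_{01}\ge g_{01}-\sqrt{g_{00}g_{11}}\ge(a-b)^2/(2g_{01})\ge c.
\]
Since $X\succeq O$, we obtain $X_{11}\ge c/(\gamma-|a|)$.

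On the chain, Lemma \ref{lem:grow} applies with $Q=g_{11}e_1e_1^T$, and $Q\bullet Z_s=g_{11}\bar Z_{11}$. Taking $s$ to be a small constant multiple of $X_{11}/g_{11}$ gives
\[
R(\gamma)\ge\frac{c}{(\gamma-|a|)^{2m-1}(\gamma-|b|)^{2m-2}}.
\]
The choices $|a|>|b|$, $|a|<|b|$ and $a=-b$ show that \eqref{size} is sharp in all three cases.
\end{example}

In the first case, the lower bound holds for a whole class of plants. Suppose that $G_{zu}$ and $G_{yw}$ are square and invertible. We call a boundary zero {\itshape uniform} if it has as many chains of length $m_\lambda$ as the corresponding transfer matrix has rows. Every boundary zero is uniform when the signals are scalar. A zero at infinity is uniform when the first nonzero Markov parameter is invertible.

\begin{theorem}\label{thm:exact}
Let $G_{zu}$ and $G_{yw}$ be square and invertible. Assume that some boundary zero of order $m\ge1$ is uniform, and that $\hat\gamma>\gamma_\lambda$ for all boundary zeros. Then
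\[
R(\gamma^*+\eps)\asymp\eps^{-(2m-1)}\qquad(\eps\downarrow0).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:size}. For the lower bound, we may assume after transposing the plant that the uniform zero $\lambda$ belongs to the first pencil. The definitions give
\begin{align}\label{sylv}
F_1^TE_2-E_1^TF_2=f_1^Th_2-h_1^Tf_2.
\end{align}
If $\lambda=\infty$, exchange $E_i$ and $F_i$ for both $i$, and change the signs of $f_2$ and $h_2$. This preserves \eqref{schur}, \eqref{sylv} and the types of the blocks. Hence we may assume that $\lambda$ is finite.

By Lemma \ref{lem:zero}, the only wide blocks are those spanned by the vectors $(0,0,\omega)$. Let the columns of $V_i$ be a real basis of the vectors in $\cV_i^+$ with $\omega=0$. Write $E_iV_i=S_i$ and $F_iV_i=S_i\Lambda_i$, where $-\Lambda_i$ is Hurwitz stable. As in \cite[Section 4]{WES19}, define $\Pi_i(\gamma)$ and $\Pi(\gamma)$ by
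\begin{gather*}
\He(\Pi_i(\gamma)\Lambda_i)=V_i^T(\gamma f_i^Tf_i-\gamma^{-1}h_i^Th_i)V_i,\\
\Pi(\gamma)=\begin{pmatrix}\Pi_1(\gamma)&-S_1^TS_2\\-S_2^TS_1&\Pi_2(\gamma)\end{pmatrix}.
\end{gather*}
Solving the Lyapunov equation in \eqref{schur} gives
\begin{align}\label{lyap}
S_i^TX_iS_i=\Pi_i(\gamma)-\int_0^\infty e^{-\Lambda_i^T\tau}V_i^T\tilde P_iV_ie^{-\Lambda_i\tau}\,d\tau.
\end{align}
Thus the problem defining $\hat\gamma$ is feasible at $\gamma>0$ if and only if $\Pi(\gamma)\succeq O$. Since $\hat\gamma>0$, the matrix $\Pi:=\Pi(\hat\gamma)$ is positive semidefinite and has a nonzero kernel.

Put $\Lambda=\diag(\Lambda_1,-\Lambda_2)$, $\Phi=(\hat\gamma f_1V_1,\ -h_2V_2)$ and $\Psi=(h_1V_1,\ -\hat\gamma f_2V_2)$. By \eqref{sylv},
\begin{align}\label{disp}
\hat\gamma\He\bigl(\Pi(\Lambda-\lambda I)\bigr)=\Phi^T\Phi-\Psi^T\Psi.
\end{align}
For $\xi=(\xi_1,\xi_2)\in\ker\Pi$, let $\nu=(\nu_1,\nu_2)=(\Lambda-\lambda I)^{-1}\xi$. Then \eqref{disp} gives $|\Phi\nu|=|\Psi\nu|$.

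We claim that $\Phi\nu\ne0$ for some $\xi$. Otherwise \eqref{disp} shows that $\Pi\nu=0$ for every $\xi\in\ker\Pi$. Then $\ker\Pi$ is invariant under $(\Lambda-\lambda I)^{-1}$, and it contains an eigenvector of $\Lambda$ which $\Phi$ and $\Psi$ annihilate. As $\Lambda_1$ and $-\Lambda_2$ have disjoint spectra, we get an eigenvector of some $\Lambda_i$ which $f_iV_i$ annihilates. This contradicts assertion \ref{z2} of Lemma \ref{lem:zero}.

Fix $\xi$ with $\Phi\nu\ne0$. Since $\lambda$ is uniform, $f_1$ maps $\ker(F_1-\lambda E_1)\cap\{\omega=0\}$ bijectively onto $\mathbb{C}^{n_z}$, and each nonzero vector of this space starts a chain \eqref{chain} of length $m$. Choose such a chain with $f_1v_1=\Phi\nu$.

Now take a feasible solution with $\gamma=\hat\gamma+\eps$. Restrict its coupling matrix to the two vectors $(q_1,0)$ and $(S_1\xi_1,S_2\xi_2)$. The result is
\[
\begin{pmatrix}q_1^*X_1q_1&\mu\\\bar\mu&\rho\end{pmatrix}\succeq O,\qquad\mu=q_1^*X_1S_1\xi_1-q_1^*S_2\xi_2.
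\]
By \eqref{lyap}, $\rho$ equals $\xi^*\Pi(\gamma)\xi=O(\eps)$ minus two nonnegative integrals. Hence $\rho$ and both integrals are $O(\eps)$. The vector $\nu_1$ lies in the span of $\{e^{-\Lambda_1\tau}\xi_1:\tau\ge0\}$, and so $(V_1\nu_1)^*\tilde P_1V_1\nu_1=O(\eps)$. The number $v_1^*\tilde P_1v_1$ does not depend on $X_1$ and is bounded. The Cauchy--Schwarz inequality gives $v_1^*\tilde P_1V_1\nu_1=O(\sqrt\eps)$.

By \eqref{schur} and \eqref{sylv},
\begin{align*}
q_1^*X_1S_1\xi_1&=\gamma(f_1v_1)^*f_1V_1\nu_1-\gamma^{-1}(h_1v_1)^*h_1V_1\nu_1-v_1^*\tilde P_1V_1\nu_1,\\
q_1^*S_2\xi_2&=(f_1v_1)^*h_2V_2\nu_2-(h_1v_1)^*f_2V_2\nu_2.
\end{align*}
Therefore $\mu=(f_1v_1)^*\Phi\nu-\hat\gamma^{-1}(h_1v_1)^*\Psi\nu+O(\sqrt\eps)$. Since $|h_1v_1|\le\gamma_\lambda|f_1v_1|$, we obtain, for small $\eps$,
\[
|\mu|\ge(1-\gamma_\lambda/\hat\gamma)|\Phi\nu|^2-O(\sqrt\eps)\ge c.
\]
It follows that $q_1^*X_1q_1\ge c/\eps$.

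Finally, apply Lemma \ref{lem:grow} to the restriction of \eqref{schur} to the chain. Here $Q\bullet Z_s\le C$ for $s\ge1$. Taking $s$ to be a small constant multiple of $1/\eps$ gives $q_m^*X_1q_m\ge c\eps^{-(2m-1)}$.
\end{proof}

\section{Analysis of perturbed plants}\label{sec:pert}
The solution in Proposition \ref{prop:construct} is large, but its slack \eqref{slack} is large in the same directions. It therefore remains feasible under larger perturbations than its norm alone would allow.

\begin{theorem}\label{thm:pert}
Let $\gamma'$ be the optimal value of \eqref{LMI} for a plant whose matrices differ from those of \eqref{plant} by at most $\delta$ in norm. For small $\delta$,
\[
\gamma'\le\gamma^*+C\delta^{1/\kappa},\qquad\kappa=\max\{1,2m\}.
\]
For each $m\ge1$, there is a plant for which the exponent cannot be increased.
\end{theorem}
\begin{proof}
Take the solution in Proposition \ref{prop:construct} with $\gamma=\gamma^*+\eps$ and all $\eps_\lambda=\eps$. The coupling matrix does not depend on the plant, so we only check $P'_i\succeq O$. A prime marks the objects of the perturbed plant.

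Let $v'\in\cV'$, and let $v$ be its orthogonal projection onto $\cV$. The vector $v'$ satisfies the equation defining $\cV$ up to $O(\delta|v'|)$. Hence $|v'-v|\le C\delta|v|$ for small $\delta$, even if the dimensions of $\cV$ and $\cV'$ differ. It follows that $E'v'=Ev+g_1$ and $F'v'=Fv+g_2$ with $|g_j|\le C\delta|v|$.

Put $\pi=v^*Pv$, and define the seminorm $[q]=(q^*X^1q)^{1/2}$. By \eqref{slack}, $|v|^2\le C\pi/\eps$. Thus the terms of $v'^*P'v'$ which come from $Q$ and $X^0$ change by at most $C\delta\pi/\eps$.

Since $|T_sNa|\le|T_sa|$ for $s\ge1$, both $[Ev]^2$ and $[Fv]^2$ are at most
\[
Ct\Bigl(\sum_\lambda|T_{s_\lambda}v^\lambda|^2+|v^-|^2\Bigr).
\]
We also have $[g_j]^2\le C\delta^2\|X^1\|\pi/\eps$. For $m\ge1$, these estimates, \eqref{slack} and $\|X^1\|\le C\eps^{-(4m-3)}$ give
\[
[Ev],[Fv]\le C\eps^{-1}\sqrt\pi,\qquad[g_j]\le C\delta\eps^{-(2m-1)}\sqrt\pi.
\]
For $m=0$ they give $[Ev],[Fv]\le C\sqrt\pi$ and $[g_j]\le C\delta\eps^{-1}\sqrt\pi$. In both cases the Cauchy--Schwarz inequality yields
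\[
v'^*P'v'\ge\bigl(1-C\delta\eps^{-\kappa}-C\delta^2\eps^{-2\kappa}\bigr)\pi.
\]
This is nonnegative when $\eps$ is a large constant multiple of $\delta^{1/\kappa}$.

For sharpness, take Example \ref{ex:sharp} with $a=1$ and $b=-1$, so that $\gamma^*=1$. Add $\delta x_m$ to $\dot x_1$, and put $\sigma=\delta^{1/m}<1$. The new matrix $A^T$ has the eigenvectors $(1,0,\ldots,0)^T$ and $(0,1,\sigma,\ldots,\sigma^{m-1})^T$, with the positive eigenvalues $1$ and $\sigma$. Restrict \eqref{schur} to these two vectors and solve the Lyapunov equation as in \eqref{lyap}. Since $X_1\succeq O$, we get
\[
\begin{pmatrix}\dfrac{\gamma-\gamma^{-1}}2&\dfrac{\gamma+\gamma^{-1}}{1+\sigma}\\[2mm]\dfrac{\gamma+\gamma^{-1}}{1+\sigma}&\dfrac{\gamma-\gamma^{-1}}{2\sigma}\end{pmatrix}\succeq O.
\]
Therefore $\gamma'\ge(1+\sqrt\sigma)/(1-\sqrt\sigma)\ge1+2\delta^{1/(2m)}$.
\end{proof}

\begin{remark}\label{rem:pert}
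\begin{enumerate}
\item In Example \ref{ex:sharp} with $|b|>|a|$, add $-\delta x_k$ to $\dot x_k$ for $k=1,\ldots,m$. The boundary zero becomes stable. By Theorem \ref{thm:size}, the optimal value drops from $|b|$ to $|a|$ for every small $\delta>0$.
\item A singular plant is often regularized by appending $\delta x$ and $\delta u$ to $z$, and by adding new disturbances with gain $\delta$ to $\dot x$ and $y$. At $\delta=0$ this only adds zero columns to the pencils, and changes neither $\gamma^*$ nor $m$. The original constraints are restrictions of the new ones. Hence the regularized optimal value lies between $\gamma^*$ and $\gamma^*+C\delta^{1/\kappa}$.
\end{enumerate}
\end{remark}

\section{Application of Theorem \ref{thm:main} to limitation analysis}\label{sec:app}
A feasible solution of \eqref{dual} certifies a performance limitation. A computed solution is only nearly feasible, and it may claim a limitation larger than $\gamma^*$. Let $\gamma_D(\delta)$ be the supremum of the objective of \eqref{dual} over all $\Xi\in\cK$ with $r(\Xi)\le\delta$.

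\begin{corollary}\label{coro:value}
If $m\ge1$, then $\gamma_D(\delta)-\gamma^*=O(\delta^{1/(4m-2)})$ as $\delta\downarrow0$. This order is attained in Example \ref{ex:sharp} with $a=-b$. Under the assumptions of Theorem \ref{thm:exact}, we have $\gamma_D(\delta)-\gamma^*\asymp\delta^{1/(2m)}$.
\end{corollary}
\begin{proof}
Pairing the constraints of \eqref{LMI} with $\Xi$ gives $\gamma_D(\delta)\le\gamma+\delta(\gamma+R(\gamma))$ for all $\gamma>\gamma^*$. If $R(\gamma^*+\eps)\le C\eps^{-j}$, the choice $\eps=\delta^{1/(j+1)}$ yields $\gamma_D(\delta)-\gamma^*\le C\delta^{1/(j+1)}$.

Conversely, minimize $\gamma+\delta(\trace X_1+\trace X_2)$ under the constraints of \eqref{LMI}. This SDP is strictly feasible and bounded below, so its dual has the same optimal value \cite[Theorem 2.2]{deKlerk02}. That dual is \eqref{dual} with $W_{ii}=\He(E_iZ_iF_i^T)+\delta I_n$. Hence
\[
\gamma_D(\sqrt{2n}\,\delta)\ge\inf_\gamma\{\gamma+\delta R(\gamma)\}.
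\]
If $R(\gamma^*+\eps)\ge c\eps^{-j}$ for small $\eps$, then the right-hand side is at least $\gamma^*+c\delta^{1/(j+1)}$, because $R$ is nonincreasing. It remains to take $j=4m-3$ and $j=2m-1$.
\end{proof}

\begin{example}
Consider the sensitivity problem studied in \cite[Section 8]{WES19},
\[
\dot x=Ax+bu,\qquad z=y=c_0^Tx+w,
\]
where $(A,b,c_0^T)$ is a minimal realization of a scalar transfer function with relative degree $r_0$. Suppose that it has at least one zero and one pole in the open right half plane. Then $m$ is the largest of $r_0$ and the multiplicities of the imaginary zeros and poles.

We have $h_1=f_1$ and $h_2=0$. Hence $\gamma_\lambda=1$ at the boundary zeros of $G_{zu}$, and $\gamma_\lambda=0$ at those of $G_{yw}$. In the notation of the proof of Theorem \ref{thm:exact}, $\Pi_1(1)=O$. On the other hand, \eqref{sylv} gives
\[
\Lambda_1^TS_1^TS_2-S_1^TS_2\Lambda_2=-(f_1V_1)^Tf_2V_2\ne O,
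\]
and so $S_1^TS_2\ne O$. Thus $\Pi(1)\not\succeq O$ and $\hat\gamma>1$. Therefore, for every such plant with $m\ge2$,
\begin{gather*}
d=m+1,\qquad\alpha=\frac1{4m-2},\\
R(\gamma^*+\eps)\asymp\eps^{-(2m-1)},\qquad\gamma_D(\delta)-\gamma^*\asymp\delta^{1/(2m)}.
\end{gather*}
The value $\gamma^*=\hat\gamma$ does not depend on the relative degree, but the cost of computing it from the unreduced problem does. For $m=4$, each further guaranteed digit of $\gamma^*$ asymptotically requires eight further digits in the dual residual.
\end{example}

\section{Conclusion}\label{sec:con}
We determined the smallest face, the singularity degree and the H\"older exponent of the dual of the $H_\infty$ output feedback LMI problem for every stabilizable and detectable plant. The singularity degree grows linearly with the order of the boundary zeros, and so does the reciprocal of the exponent. We also showed that each term in the formula for the optimal value controls the size of nearly optimal solutions, with exponents which are sharp.

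When a boundary zero attains the maximum in this formula, \eqref{size} is sharp over the class of plants but not for each plant. We did not determine the rate of an individual plant in that case. Our results on $d$ and $\alpha$ also concern the feasible set of \eqref{dual}. The optimal set, and the LMI problem obtained by the change-of-variables method, remain to be studied.

\appendix
\section{Proofs of technical lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:blocks}}
We prove assertion \ref{b1} block by block. For the eigenvalues in the open right half plane, we may take $E=I$, and the claim is Lyapunov's theorem. For a wide block, the vector $v(j)=(1,j,\ldots,j^k)^T$ satisfies $Fv(j)=jEv(j)$. By the Vandermonde determinant, both
\[
Z=\sum_{j=1}^{k+1}v(j)v(j)^T\quad\mbox{and}\quad\He(EZF^T)=\sum_{j=1}^{k+1}2j\,(Ev(j))(Ev(j))^T
\]
are positive definite.

If $(E,F)$ has only blocks of type $-$, then $(E^T,-F^T)$ has only blocks of type $+$. Hence assertion \ref{b2} follows from assertion \ref{b1}.

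For assertion \ref{b3}, wide blocks have full row rank at every $\lambda$, and tall blocks have full column rank. A Jordan block is invertible away from its eigenvalue. At its eigenvalue, its kernel is spanned by the head.

\subsection{Proof of Lemma \ref{lem:scale}}
The pair $(N,e_1^T)$ is observable. Hence there are a vector $l$ and a matrix $\bar X\succ O$ with $\He(\bar X(N-le_1^T))\prec O$. Then $-\He(\bar XN)$ is positive definite on $e_1^\perp$. After multiplying $\bar X$ by a small positive constant, the Schur complement gives
\[
e_1e_1^T-\He(\bar XN)\succ O.
\]
The orthogonal matrix $\Theta$ defined by $\Theta e_k=(-1)^ke_{\ell+1-k}$ satisfies $\Theta N^T\Theta^T=-N$. Put $\bar Z=\Theta\bar X\Theta^T$. Conjugating the last inequality by $\Theta$ gives $\bar W:=e_\ell e_\ell^T+\He(N\bar Z)\succ O$. Both \eqref{Xs} and \eqref{Zs} now follow from $T_sNT_s^{-1}=N/s$.

\subsection{Proof of Lemma \ref{lem:zero}}
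Consider a rational matrix which is analytic at a point. Suppose that its generic right nullity is $k$ and its partial multiplicities at the point are $\ell_1,\ell_2,\ldots$. By the local Smith form, the lower triangular block Toeplitz matrix of its first $j$ Taylor coefficients has a kernel of dimension $jk+\sum_i\min\{j,\ell_i\}$. These dimensions, for $j=1,2,\ldots$, determine $k$ and the $\ell_i$.

For $F_1-\lambda E_1$ at a finite $\lambda$, this kernel consists of the sequences $(p_i,\zeta_i,\omega_i)_{i=1}^j$ with $p_0=0$ and
\[
(A^T-\lambda I)p_i+C_1^T\zeta_i=p_{i-1},\qquad B_2^Tp_i+D_{12}^T\zeta_i=0.
\]
Apart from the free vectors $\omega_i$, this is the kernel for the transposed Rosenbrock matrix of $(A,B_2,C_1,D_{12})$.

At infinity we use $E_1-\mu F_1$ at $\mu=0$. The equations are
\[
p_1=0,\qquad p_{i+1}=A^Tp_i+C_1^T\zeta_i\ \ (i<j),\qquad B_2^Tp_i+D_{12}^T\zeta_i=0\ \ (i\le j).
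\]
Eliminating the $p_i$ gives the kernel for $G_{zu}(1/\mu)^T$ at $\mu=0$, again apart from the $\omega_i$. The generic right nullity of a pencil is its number of wide blocks. This proves assertion \ref{z1}.

For assertion \ref{z2}, let $v\in\ker(F_1-\lambda E_1)$ satisfy $v^*M_1v=0$. Then $\zeta=0$ and $\omega=0$. If $\lambda=\infty$, then $p=E_1v=0$. Otherwise $A^Tp=\lambda p$ and $B_2^Tp=0$, and stabilizability gives $p=0$. The second pencil is treated in the same way by detectability.

\end{document}
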